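# CORRELATED HIDDEN STATES CAN KEEP RATIONAL LEARNING FROM NASH EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

The players of a finite discounted stochastic game see all actions and know their own payoffs and the transition law, but receive only signals of the state. They optimize against beliefs compatible with the truth. Suppose each player sees one coordinate of an exogenous Markov chain with positive transition probabilities and a known starting point. Then approximate Nash play eventually emerges in every game if and only if the coordinates are independent chains. For every other such chain there is a game in which play stays away even from correlated equilibrium. With i.i.d. states and two players, the worst-case long run frequency of periods in which play over the payoff-relevant horizon is not close to ε-Nash has order $\min\{1,I/(1-\lambda)\}$, for each sufficiently small ε. Here $I$ is the mutual information of the private signals given the public one, and $\lambda\ge1/2$ is the discount factor. With three players the frequency can equal one under arbitrarily weak correlation.

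KEYWORDS: Stochastic games, hidden states, rational learning, Nash equilibrium, mutual information.

## 1. INTRODUCTION

A LEADING JUSTIFICATION OF NASH EQUILIBRIUM in long relationships is the theorem of Kalai and Lehrer (1993a). Bayesian players of a repeated game, who know their own payoffs and see each other's actions, come to play nearly as in an ε-Nash equilibrium, provided the true play is absolutely continuous with respect to their beliefs. In their Section 7.5, Kalai and Lehrer suggest that the theorem extends to stochastic games with observed states. They leave open how much of it survives when the players are not told the state.

The prediction half of the theory survives. Players learn to forecast their own observations, and so approach a subjective equilibrium (Kalai and Lehrer (1995), Doshi and Gmytrasiewicz (2006)). The passage to Nash equilibrium is known to fail when players do not know their own payoffs or do not see each other's actions (Kalai and Lehrer (1993a, Sections 7.3 and 7.4)). Dekel, Fudenberg, and Levine (2004) study related failures in steady states of one-shot Bayesian games. Leike, Taylor, and Fallenstein (2016) and Wyeth et al. (2025) recover ε-Nash play in general environments by replacing optimization with Thompson sampling. In the original model, Sandroni and Smorodinsky (1999) study the speed of learning, and Levy (2015) shows that ε-equilibrium cannot be replaced by exact equilibrium.

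We know of no earlier answer to the question in the case closest to the original theorem, where actions are public, own payoffs are known, and only the state is hidden. We show that the answer turns on whether private signals are correlated.

1. Convergence holds when private signals are independent given the public ones. Among exogenous positive Markov chains whose coordinates are privately observed, no weakening of independence is possible. Any dependence, at any discount factor, admits a game in which play never approaches a Nash or a correlated equilibrium. Beliefs may put weight arbitrarily close to one on the true strategies.

2. With i.i.d. states and two players, the long run frequency of failures of a given size is at most a constant times $I/(1-\lambda)$. A single payoff matrix, which does not even depend on the state, attains this order. Weak correlation makes large failures rare, but does not eliminate them.

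3. With more players the same upper bound holds for correlated equilibrium. For Nash equilibrium it already fails with three players, where arbitrarily weak correlation allows a failure of fixed size in every late period.

The reason is the following. In the original model a false belief concerns the response to a public deviation, so one builds an equilibrium by making the feared response real. With correlated signals, a player may fear that an opponent is checking his conduct against her own signal. Such an audit operates on the path of play, and making it real would change how she uses her information.

Several ingredients come from earlier work. The imagined audits are lotteries of the kind used by Crémer and McLean (1988). Concentrating weak correlation by public messages is familiar from key agreement (Maurer (1993)) and from commitment over noisy channels (Crépeau (1997)). Entropy accounting for secret correlation appears in Gossner and Tomala (2007). Our upper bound follows Kalai and Lehrer (1993b) in turning beliefs into punishments, and uses the method of Alon et al. (2022) to decide whom to punish.

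Section 2 gives an example. Sections 3 and 4 present the model and the results, which are proved in Sections 5 to 7. Section 8 discusses their limits.

## 2. AN EXAMPLE

A *sign* is a variable with values $\pm1$. It is *fair* if its mean is zero.

In every period, independently, player 1 sees a fair sign $x$ and player 2 sees fair signs $y$ and $c$. Here $E[xy]=\rho\in(0,1)$, and $c$ is independent of $(x,y)$. He then chooses a sign $a$, and she chooses a sign $b$. The discount factor is $1/2$, and
$$u_1=b-\delta ax,\qquad u_2=bc,\qquad \delta=\rho/20 .$$
Each player knows his or her current payoff matrix and has a strictly dominant stage action.

Suppose she always plays $b_t=c_t$, and he always plays the dominated action $a_t=x_t$. Her belief is correct. He gives probability $1/2$ to her true strategy and $1/2$ to an *audit*, under which $b_0$ is fair and $b_{t+1}$ has mean $(a_ty_t-\rho)/2$.

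While he plays $a=x$, both hypotheses make her actions independent fair signs, independent of his signals. So his forecasts are exactly right. Each departure from $a=x$ saves him $2\delta$, but under the audit it lowers her next expected action by $\rho$. The time $\theta$ of a first departure has the same law under both hypotheses. The discounted sum of his expected gains is therefore at most
$$E[2^{-\theta}]\left(\tfrac12\cdot4\delta+\tfrac12(2\delta-\rho/2)\right)\le0 .$$
He is optimizing, and he earns $-\delta$ per period forever.

Yet every Nash equilibrium gives him at least zero, even if a correlation device precedes the game. In equilibrium she matches $c$ almost surely. Let him feed his equilibrium strategy with private coin tosses in place of his signals. Since $\rho<1$, this creates no finite history for her that was impossible before. She keeps matching $c$, and he earns zero.

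## 3. THE MODEL AND ASSUMPTIONS

### 3.1. *The Game*

There are $n$ players, and all sets of states, signals, and actions are finite. In period $t=0,1,\dots$, nature draws a state $s_t$ and signals $y_t=(y_{0,t},y_{1,t},\dots,y_{n,t})$ from a known law, which for $t\ge1$ may depend on $(s_{t-1},a_{t-1})$. Player $i$ sees the public signal $y_{0,t}$ and his private signal $y_{i,t}$. The players then choose an action profile $a_t$, which is announced.

Player $i$'s *observation* in the period is $(y_{0,t},y_{i,t},a_t)$. The *public history* is $h_t=(y_{0,r},a_r)_{r<t}$, and his *private history* is $z_i=(y_{i,r})_{r<t}$. A *node* is a pair $(h_t,y_{0,t})$.

His payoff $U_i$ is the expectation of $(1-\lambda)\sum_t\lambda^tu_i(s_t,a_t)$, where $0<\lambda<1$ and $0\le u_i\le1$. In constructions we use other bounded payoffs, to be rescaled affinely.

We assume throughout that *players know their own payoffs*: for each $a$, the expectation of $u_i(s_t,a)$ given all signals so far and all earlier actions depends only on what $i$ has seen. This conditional expectation does not depend on strategies. The assumption holds if a player's signal includes his current payoff matrix, and also if all signals are public. It makes $U_i$ a function of the law of $i$'s observations.

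The *distance* between two laws is total variation distance. If two laws of $i$'s observations over $L$ periods are within $\eta$, the corresponding payoffs are within $\eta+\lambda^L$.

### 3.2. *Behavior and Beliefs*

The players use a profile $f$ of behavior strategies, inducing a law $\mu$. Player $i$ believes that the profile is $f^i$, where $f^i_i=f_i$, inducing a law $\mu_i$. By Kuhn's theorem, his belief about each opponent may be a mixture of strategies.

DEFINITION 1: The strategies and beliefs form a *learning profile* if, for every $i$,

(i) $f_i$ is a best response to $f^i_{-i}$; and

(ii) the law of $i$'s infinite sequence of observations under $\mu$ is absolutely continuous with respect to its law under $\mu_i$.

Condition (ii) holds when beliefs give positive weight to the true strategies, that is, when they contain a *grain of truth*.

### 3.3. *Continuation Games*

Let $h$ be a public history with $\mu(h)>0$. In the *continuation game* $\Gamma^h$, nature draws the past from $\mu(\cdot\mid h)$ and tells each player his private history, and play resumes. In an *extension* of $\Gamma^h$, the players also receive private messages at the outset. These may be correlated in any way with each other and with the past.

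DEFINITION 2: Let $\varepsilon\in(0,1)$ and $1\le l\le\infty$. The history $h$ is *$(\varepsilon,l)$-Nash* if $\Gamma^h$ has an ε-Nash equilibrium under which, for each player, the law of his next $l$ observations is within $\varepsilon$ of their law under $\mu(\cdot\mid h)$. It is *$(\varepsilon,l)$-correlated* if some extension of $\Gamma^h$ has such an equilibrium.

Equilibrium is meant in the ex ante sense. The case $l=\infty$ corresponds to Theorem 2 of Kalai and Lehrer (1993a), whose notion of closeness is asymptotically equivalent to total variation. A failure for finite $l$ implies a failure for $l=\infty$.

## 4. STATEMENT OF THE MAIN RESULTS

Call a game *separable* if the law of the current signals, given all earlier signals and actions, has the form
$$q_0(y_0\mid h)\prod_i q_i(y_i\mid h,y_0,z_i).$$
This covers observed states, hidden states with only public signals, and independent private Markov types. It provides our benchmark.

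PROPOSITION 1: *Consider a learning profile in a separable game. For every $\varepsilon$, almost surely $h_t$ is $(\varepsilon,\infty)$-Nash for all sufficiently large $t$.*

A *positive chain* is a kernel $q(s'\mid s)>0$ on $S_1\times\dots\times S_n$, unaffected by actions and started from a known state $s_{-1}$. In a *game on the chain*, player $i$'s signal is coordinate $i$ of the state, and there is no public signal. The chain is a *product* if $q(s'\mid s)=\prod_iq_i(s_i'\mid s_i)$ for some Markov kernels $q_i$. Games on product chains are separable.

THEOREM 1: *Let $q$ be a positive chain that is not a product, and let $\lambda,w\in(0,1)$. There are a game on $q$ with discount factor $\lambda$, a learning profile in which every belief gives weight at least $w$ to the true strategies, and numbers $\varepsilon>0$ and $l<\infty$, such that no history of positive probability is $(\varepsilon,l)$-correlated.*

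So the conclusion of Proposition 1 holds for all games on a positive chain exactly when the chain is a product.

We next ask how often a failure of a given size can occur. Say that states are *i.i.d.* if $(s_t,y_t)$ is drawn afresh each period from a fixed law. Let $\pi$ be the law of the signals, and put
$$\pi^\circ(y)=\pi(y_0)\prod_i\pi(y_i\mid y_0),\qquad I=\mathrm{KL}(\pi\,\|\,\pi^\circ),$$
where KL is relative entropy with natural logarithms. For two players, $I$ is the mutual information of $y_1$ and $y_2$ given $y_0$.

Let $L=L(\varepsilon,\lambda)$ be the least integer with $\lambda^L\le\varepsilon/16$. This is the payoff-relevant horizon. For a learning profile define
$$F^{N}_\varepsilon=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mu\big(h_t\text{ is not }(\varepsilon,L)\text{-Nash}\big).$$
Define $F^{C}_\varepsilon$ in the same way, with "correlated" in place of "Nash."

THEOREM 2: *There is a constant $C=C(n,\varepsilon)$ such that every learning profile in every game with i.i.d. states satisfies $F^C_\varepsilon\le C\,I/(1-\lambda)$. If $n=2$, the same bound holds for $F^N_\varepsilon$.*

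The constant does not depend on the beliefs or on the numbers of states, signals, and actions.

A *$\rho$-pair* is a pair of fair signs $(x,y)$ with $E[xy]=\rho$. Its mutual information lies between $\rho^2/2$ and $\rho^2$.

THEOREM 3: *There are a two-player payoff matrix, independent of the state, and an $\varepsilon_0>0$ with the following property. Let the private signals be i.i.d. $\rho$-pairs, with $0<\rho\le1/2$, and let $1/2\le\lambda<1$. Then there is a learning profile, in which both players forecast their observations exactly, such that for all $\varepsilon\le\varepsilon_0$,*
$$F^N_\varepsilon\ge\frac1{38}\min\Big\{1,\frac I{1-\lambda}\Big\}.$$

Theorems 2 and 3 determine the worst case for two players, jointly in $I$ and $\lambda$, up to a factor depending only on $\varepsilon$. The last result shows why the Nash bound is restricted to two players.

THEOREM 4: *There is a three-player payoff matrix, independent of the state, with the following property for $\lambda=1/2$ and $\varepsilon=10^{-3}$. Let player 1 have no signal, and let the signals of players 2 and 3 be i.i.d. $\rho$-pairs, with $0<\rho\le2^{-36}$. Then some learning profile with a grain of truth has $F^N_\varepsilon=1$.*

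## 5. INDEPENDENT SIGNALS

A *public rule* for the opponents of $i$ assigns to each node a distribution over their joint actions.

In a separable game, the probability of $(h,z_1,\dots,z_n)$ under a profile $g$ has the form
$$Q_0(h)\prod_jw_j(h,z_j),\tag{1}$$
where $w_j$ is the product of player $j$'s signal and action probabilities. Put $W_j(h)=\sum_{z_j}w_j(h,z_j)$. The ratios $W_j(h,y_0,a)/W_j(h)$ define a strategy $\sigma_j$ that depends only on the node, chosen arbitrarily where $W_j(h)=0$. By (1), replacing $g_j$ with $\sigma_j$ leaves unchanged the law of public play and of every other player's observations, whatever the others do.

The same argument applies to all of $i$'s opponents taken as one player. If they correlate through a device hidden from $i$, they are still equivalent to a public rule, though not necessarily to a product rule.

The next lemma is a version of the passage from subjective to Nash equilibrium. Its error term $\omega$ does not depend on the horizon, which is needed for the dependence on $\lambda$ in Theorem 2.

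LEMMA 1: *Let $g$ be a profile in a separable game, and let $L\ge1$, $0<\eta<1$, and $\zeta\ge0$. Suppose that for each $i$ there is a public rule $\tau^i$ such that*

(a) *the laws of the first $L$ periods of public play under $g$ and $(g_i,\tau^i)$ are within $\eta$; and*

(b) *$g_i$ is a $\zeta$-best response to $\tau^i$.*

*Then the game, with an independent correlation device added, has a $(\zeta+2\lambda^L+\omega(\eta))$-Nash equilibrium whose law of infinite play is within $\omega(\eta)$ of that of $g$. Here $\omega(\eta)=c_n\eta^{1/4}$, and $c_n$ depends only on $n$. If every $\tau^i$ is a product rule, no device is needed.*

PROOF: Let $\sigma$ be the public form of $g$, and put $\delta=\sqrt\eta$. For a node $v$ let
$$\alpha_i(v)=\sum_{a_{-i}}\sqrt{\sigma_{-i}(a_{-i}\mid v)\,\tau^i(a_{-i}\mid v)}\le1 .$$
Let $A^i_t$ be the product of $\alpha_i$ over the periods before $t$. Let $R^i_t$ be the product, over those periods, of the ratios $\tau^i/\sigma_{-i}$ at the realized actions. Against $\sigma_{-i}$, whatever $i$ does, $\sqrt{R^i_t}/A^i_t$ is a supermartingale (with $0/0=0$). It is a martingale as long as the factors $\alpha_i$ are positive.

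An *alarm* rings at the first node, in a period $t<L$, at which $A^i_{t+1}<1-\delta$ for some $i$. This is known before the actions of period $t$ are chosen. Let $\theta$ be that period, or $L$ if there is no alarm.

*Step 1: The alarm is unlikely under $g$.* Write $R=R^i_L$ and $B_i=\{A^i_L<1-\delta\}$. By (a), $E(1-R)^+\le\eta$. Since $\sqrt R\ge1-(1-R)^+$,
$$1\ge E[\sqrt R/A^i_L]\ge E\sqrt R+\delta E[\sqrt R\,;B_i]\ge1-\eta+\delta\big(P(B_i)-\eta\big).$$
Thus $P(B_i)\le2\sqrt\eta$, and the alarm has probability $p\le2n\sqrt\eta$.

*Step 2: Until the alarm, beliefs are accurate under every deviation.* Let $i$ use any strategy against $\sigma_{-i}$. As $A^i_\theta\ge1-\delta$, optional stopping gives $E\sqrt{R^i_\theta}\ge1-\delta$. This expectation is the Hellinger affinity between the laws of his observations, stopped at $\theta$, against $\sigma_{-i}$ and against $\tau^i$. Their distance is therefore at most $\sqrt{1-(1-\delta)^2}\le\sqrt{2\delta}$.

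*Step 3: Assigning blame.* This is the argument of Alon et al. (2022). Fix a public deviation for each player. Let $P_i$ be the law of play when only $i$ deviates, and $P_{ij}$ the law when $i$ and $j$ both do. At every node, $P_i(v)P_j(v)=P(v)P_{ij}(v)$. At an alarm node, blame a player who maximizes $P_i(v)$. Summing over alarm nodes and using Cauchy–Schwarz,
$$\sum_iP_i(\text{alarm, }i\text{ not blamed})\le\sum_{i<j}\sum_v\sqrt{P(v)P_{ij}(v)}\le\tfrac12n^2\sqrt p .$$
By the minimax theorem for finite games, one randomized blame rule achieves this bound against all tuples of deviations. Blaming its most likely choice at most doubles each error. We obtain a deterministic rule under which, for any unilateral deviation, an alarm blames someone else with probability at most $n^2\sqrt p$.

*Step 4: The equilibrium.* The players follow $g$ unless the alarm rings. If it rings and $i$ is blamed, his opponents follow $\tau^i$ from that node on. If $\tau^i$ is not a product, the device draws their actions in advance, independently for each $i$ and each node, and tells each of them his own. The law of play is within $p$ of that of $g$.

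By Steps 2 and 3 and by (b), a deviation earns $i$ at most
$$U_i(g_i,\tau^i)+\zeta+\sqrt{2\delta}+n^2\sqrt p+\lambda^L .$$
The bound in (a) also holds for $i$'s observations, because their likelihood ratio is again $R^i_L$. So conforming earns at least $U_i(g_i,\tau^i)-\eta-\lambda^L-p$. The difference is at most $\zeta+2\lambda^L+c_n\eta^{1/4}$. *Q.E.D.*

PROOF OF PROPOSITION 1: By (1), private histories are independent given $h$. So $\Gamma^h$ is separable, once they are regarded as part of the first private signals. Also by (1), the law of $z_i$ given $h$ is the same under $\mu$ and $\mu_i$.

Let $g$ be the continuation of $f$, and let $\tau^i$ be the continuation of the product rule equivalent to $f^i_{-i}$. Then $(g_i,\tau^i)$ generates in $\Gamma^h$ the law $\mu_i(\cdot\mid h)$ of $i$'s observations. Since $\mu_i(h)>0$, optimality of $f_i$ gives (b) with $\zeta=0$.

The theorem of Blackwell and Dubins (1962) states that if one law of a finite-valued process is absolutely continuous with respect to another, then the distance between their conditional laws of the future tends to zero, almost surely under the first. Applied to public play, it gives (a) for any fixed $\eta$ and all $L$ from some time on. Choose $\eta$ and $L$ with $2\lambda^L+\omega(\eta)\le\varepsilon$, and apply Lemma 1. *Q.E.D.*

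## 6. DEPENDENT CHAINS

A *window* is a sequence $(s^0,s^1,s^2,s^3)$ of four consecutive states. We first locate the dependence in a single pair of its entries.

LEMMA 2: *If a positive chain is not a product, there are players $i\ne j$, a position $m\in\{1,2\}$, a window, and a signal $x'\in S_i$ with the following property. The conditional law of entry $s^m_j$, given all the other entries, changes when $x=s^1_i$ is replaced by $x'$.*

PROOF: That conditional law is proportional to
$$H=q(s^1\mid s^0)\,q(s^2\mid s^1)\,q(s^3\mid s^2).$$
Suppose the conclusion fails. Then every mixed second difference of $\log H$ in a pair $(s^1_i,s^m_j)$ with $i\ne j$ vanishes. Shifting the window by one period gives the same for the pairs $(s^2_i,s^2_j)$. Hence, for fixed $s^0$ and $s^3$, $H$ is a product over players $k$ of functions of $(s^1_k,s^2_k)$. Dividing by the outer factors of $H$ gives
$$q(s'\mid s)=\alpha(s)\beta(s')\prod_k\phi_k(s_k,s_k')$$
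with all functions positive.

Substitute this into the three factors of $H$ and fix $s^2$. It follows that $\alpha\beta$ is a product of functions of single coordinates. Therefore
$$q(s'\mid s)=\frac{\beta(s')}{\beta(s)}\prod_kB_k(s_k,s_k')$$
for positive matrices $B_k$. The rows of $q$ sum to one, so $\beta$ is a positive eigenvector of $\bigotimes_kB_k$ with eigenvalue one.

By the Perron–Frobenius theorem, $\beta$ is proportional to the tensor product of the positive eigenvectors $\beta_k$ of the $B_k$, and their eigenvalues $r_k$ have product one. Then $q$ is the product of the Markov kernels $B_k(s_k,s_k')\beta_k(s_k')/(r_k\beta_k(s_k))$, a contradiction. *Q.E.D.*

PROOF OF THEOREM 1: Fix the objects given by Lemma 2. Let $p\ne p'$ be the conditional laws for $x$ and $x'$. Choose $v\in S_j$ with $p'(v)<p(v)$, and put $\psi=\mathbf 1_{\{v\}}-p(v)$. Then $|\psi|\le1$, and $\psi$ has mean zero under $p$ and negative mean under $p'$.

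*The game.* Each player $k$ makes a report in $S_k$. Player $j$ also chooses a sign $b$ and whether to raise a flag. Everyone except $i$ has payoff zero. Player $i$ receives $\kappa b$, where $\kappa=(1-\lambda)/4$, plus

- $0$ if he reports his signal;
- $\delta$ if the flag is up, his signal is $x'$, and he reports $x$ (a *tempting lie*);
- $-1$ for any other lie.

The number $\delta\in(0,\kappa]$ is chosen below.

*Strategies and beliefs.* Divide time into cycles with positions $0,\dots,4$. All players report truthfully, except that at position $m$ player $j$ withholds her signal by making a fixed report. She raises the flag only at position 1, and does so exactly when the reports at position 0 were $s^0$. Her signs are independent and fair.

All beliefs are correct, except that $i$ gives weight $w$ to this strategy of $j$ and weight $1-w$ to an audit. The audit differs only at position 4. If the reports at positions 0 to 3 agree with the chosen window, apart from the withheld entry, then $b$ has mean $\psi$ evaluated at the withheld signal.

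Suppose $i$ is truthful. By the Markov property, given all the other signals, the withheld signals are independent, and each has the conditional law determined by its window. So under the audit the signs $b$ are still independent, fair, and independent of the signals that are not withheld. His observations thus have the same law under both hypotheses.

*Optimality.* In this paragraph we omit the factor $1-\lambda$ from payoffs. Player $i$ can predict the flag. A lie that is not tempting yields a continuation payoff of at most $-1+2\kappa/(1-\lambda)=-1/2$, whereas truth-telling guarantees $-1/4$. So it suffices to consider strategies with only tempting lies. Under the audit, given his information at position 1, the sign at position 4 has mean zero if he does not lie. If he lies, its mean is
$$-\Delta=P(\text{remaining reported entries match}\mid s^0,\ s^1_i=x')\cdot E_{p'}\psi<0 .$$
The time $\theta$ of the first lie has the same law under both hypotheses. If $\delta<\kappa\lambda^3\Delta$, his expected payoff is therefore at most
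$$E[\lambda^\theta]\Big(\frac{w\delta}{1-\lambda}-(1-w)(\kappa\lambda^3\Delta-\delta)\Big).$$
Fix $\delta$ so small that the bracket is negative. Truth-telling earns zero, so it is optimal, and we have a learning profile.

*Distance from equilibrium.* Let $h$ have length $t$ and positive probability. Let $t'$ be the first period after $t$ at position 1, so that $1\le t'-t\le5$. Let $G$ be the event that the reports at $t'-1$ equal $s^0$. Take any profile in any extension of $\Gamma^h$, and consider the following deviation. If $G$ occurs and $i$'s signal at $t'$ is $x'$, he behaves from then on as if it had been $x$.

For a continuation path $\xi$ of states and actions with $s_{i,t'}=x$, let $\xi'$ be the same path with this entry changed to $x'$. Let $R(\xi)$ be the product of the transition probabilities into and out of period $t'$ along $\xi'$, divided by the same product along $\xi$. Then $R\le q_*^{-2}$, where $q_*=\min q$.

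On $G$, the deviation gives any sufficiently long prefix of $\xi'$ exactly $R(\xi)$ times the probability that the original profile gives the corresponding prefix of $\xi$. Let $U(\xi)$ be $i$'s realized discounted payoff. The gain from deviating is then the expectation, under the original profile, of
$$\Phi(\xi)=\mathbf 1_G\Big(\mathbf 1_{\{s_{i,t'}=x\}}R(\xi)U(\xi')-\mathbf 1_{\{s_{i,t'}=x'\}}U(\xi)\Big).$$
The function $\Phi$ does not depend on the profile. It is bounded, and for $l\ge7$ it is within $O(\lambda^l)$ of a function of the first $l$ periods, uniformly in $h$. Against the true strategies the deviation simply collects $\delta$, so
$$E_\mu[\Phi\mid h]\ge(1-\lambda)\lambda^5\delta q_*^2=:\gamma>0 .$$

Now suppose the profile meets the closeness requirement of Definition 2. Each player other than $j$ then reports truthfully for $l$ periods, except with probability $\varepsilon$. When they all do, $j$'s observations determine all states and actions. So the law of the first $l$ periods of $\xi$ is within $n\varepsilon$ of its true law. The deviation gains at least $\gamma-O(n\varepsilon+\lambda^l)$, uniformly in $h$ and in the extension. For small $\varepsilon$ and large $l$, the profile is not an ε-equilibrium. *Q.E.D.*

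## 7. THE FREQUENCY OF FAILURE

### 7.1. *The Upper Bound*

Correlation between private histories accumulates at rate at most $I$, and it is used up when it affects observations. The next lemma makes this precise.

Let states be i.i.d., and partition the players into groups. Let $P$ be a law of play that is generated by a fixed profile from period $T_0$ on, with an arbitrary law before $T_0$. For a public history $h$ of length at least $T_0$ with $P(h)>0$, define $Q^h$ as follows. The groups $J$ draw their private histories independently from the marginals $P(z_J\mid h)$. They then continue with the same profile, while signals are drawn from $\pi^\circ$.

Let $d_i(h)$ be the distance between the laws of $i$'s next $L$ observations under $P(\cdot\mid h)$ and under $Q^h$.

LEMMA 3: *For every $i$,* $\displaystyle\limsup_{T\to\infty}\frac1T\sum_{t=T_0}^{T-1}E_P[d_i(h_t)^2]\le LI/2$.

PROOF: Let $M(h)=\mathrm{KL}\big(P(z\mid h)\,\|\,\prod_JP(z_J\mid h)\big)$, which is finite and nonnegative. Let $(h',z')$ denote the histories $L$ periods later. The relative entropy between their laws under $P(\cdot\mid h)$ and $Q^h$ equals $M(h)+LI$, since the action probabilities cancel.

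Under $Q^h$, the $z'_J$ are independent given $h'$. By the chain rule, the same relative entropy equals
$$\mathrm{KL}\big(P(h'\mid h)\,\|\,Q^h(h')\big)+E_P\Big[M(h')+\sum_J\mathrm{KL}\big(P(z_J'\mid h')\,\|\,Q^h(z_J'\mid h')\big)\ \Big|\ h\Big].$$
The first term, together with the term for $i$'s group $J$, is the relative entropy for $(h',z'_J)$. By Pinsker's inequality it is at least $2d_i(h)^2$. Hence
$$2d_i(h)^2\le M(h)-E_P[M(h')\mid h]+LI .$$
Take expectations and sum over $t$. The terms in $M$ telescope, and at most $L$ positive ones remain, which do not depend on $T$. *Q.E.D.*

PROOF OF THEOREM 2: Choose $\eta\in(0,1/4)$ with $5\eta+\omega(4\eta)\le\varepsilon/2$. We prove the bound $nLI/\eta^2$. This suffices because $L\le(1+\log(16/\varepsilon))/(1-\lambda)$. We may assume $LI\le2\eta^2$, since otherwise the bound exceeds one.

Write each player's expected stage payoff as a function of his observation. Let $\Gamma^\circ$ be the separable game obtained from the given game $\Gamma$ by replacing $\pi$ with $\pi^\circ$. By Pinsker's inequality,
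$$\text{any profile has }L\text{-period laws in }\Gamma\text{ and }\Gamma^\circ\text{ within }\eta.\tag{2}$$

*Step 1: Reweighting the beliefs.* Fix $\delta>0$. Let $\varphi^i$ be the density of $\mu$ with respect to $\mu_i$ on $i$'s observations. Let $\varphi^i_t$ be its $\mu_i$-conditional expectation given his observations before $t$. These converge to $\varphi^i$ in $L^1$. So for some $T_0$ and all $i$, the law $P_i=\varphi^i_{T_0}\mu_i$ is within $\delta$ of $\mu$ on $i$'s observations.

From $T_0$ on, $P_i$ is generated by $f^i$, and conditionally on $(h,z_i)$ it coincides with $\mu_i$. In particular, $f_i$ remains optimal under $P_i$ from $T_0$ on.

*Step 2: Most histories are regular.* Let $e_i(h)$ be the distance between $\mu(\cdot\mid h)$ and $P_i(\cdot\mid h)$ on all of $i$'s observations, past and future. Put $e_i(h)=1$ if $P_i(h)=0$. The triangle inequality gives $E_\mu e_i(h_t)\le2\delta$.

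Let $d_i$ be the distance of Lemma 3 for $\mu$, with every player in a separate group. Let $d_i'$ be that distance for $P_i$, with $i$ in one group and all his opponents in another. Call $h$ *regular* if $e_i,d_i,d_i'\le\eta$ for all $i$. By Lemma 3 and Markov's inequality, the upper long run average $\mu$-probability of irregular histories is at most
$$n\big(LI/\eta^2+\delta+2\delta/\eta\big).$$
As $\delta$ is arbitrary, it remains to construct an equilibrium at each regular $h$ of length at least $T_0$.

*Step 3: The equilibrium.* Let $g_j$ draw a fictitious private history from $\mu(z_j\mid h)$ and continue with $f_j$. Let $\tilde g_i$ do the same using $P_i(z_i\mid h)$. Let $b^i$ be the behavior of $i$'s opponents when they jointly draw from $P_i(z_{-i}\mid h)$ and continue with $f^i_{-i}$.

Consider the laws of $i$'s next $L$ observations under
$$g\text{ in }\Gamma^\circ,\qquad\mu(\cdot\mid h),\qquad P_i(\cdot\mid h),\qquad(\tilde g_i,b^i)\text{ in }\Gamma^\circ,\qquad(g_i,b^i)\text{ in }\Gamma^\circ.\tag{3}$$
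Consecutive laws are within $d_i$, $e_i$, $d_i'$, and $e_i$, respectively, and hence within $\eta$. Let $\tau^i$ be the public rule equivalent to $b^i$ in $\Gamma^\circ$. Condition (a) of Lemma 1 holds with $4\eta$.

Let $V_i$ be $i$'s continuation payoff under $P_i(\cdot\mid h)$. He could discard his private history and use any strategy $g_i'$ of $\Gamma$, so $V_i\ge U_i(g_i',b^i)$. Writing $U_i^\circ$ for payoffs in $\Gamma^\circ$, we get from (2) and (3)
$$U_i^\circ(g_i',b^i)\le V_i+\eta+\lambda^L\le U_i^\circ(g_i,b^i)+3\eta+2\lambda^L .$$
This is condition (b).

Apply Lemma 1 in $\Gamma^\circ$, and use the resulting profile in $\Gamma$. By (2), no deviation gains more than
$$5\eta+6\lambda^L+\omega(4\eta)\le\varepsilon .$$
The law of each player's next $L$ observations is within $2\eta+\omega(4\eta)\le\varepsilon$ of the true one.

This profile ignores the private histories inherited in $\Gamma^h$. Those are independent of all future states and signals, so they do not help a deviator. Hence $h$ is $(\varepsilon,L)$-correlated. When $n=2$, every public rule is a product rule, and $h$ is $(\varepsilon,L)$-Nash. *Q.E.D.*

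### 7.2. *The Lower Bound*

The construction spends about $\rho^{-2}$ periods concentrating correlation in a single secret. That secret then governs about $(1-\lambda)^{-1}$ periods of play.

PROOF OF THEOREM 3: Player 1 sees $x_t$ and chooses two signs, a message $m_t$ and a payment $a_t$. Player 2 sees $y_t$ and chooses a sign $b_t$. The payoffs are
$$u_1=b-a/32,\qquad u_2=0 .$$

Let $D$ be the least integer with $\beta:=\lambda^D\le1/2$. Then $\beta>1/4$ and $D\ge1/(2(1-\lambda))$. Let $K$ be the least odd integer that is at least $4/\rho^2$, so that $K\le5/\rho^2$. Let $\gamma$ be the mean of the majority of $K$ independent signs of mean $\rho$. Hoeffding's inequality gives $\gamma\ge1-2e^{-2}>1/2$.

*Strategies.* The default actions are $m_t=x_t$, $a_t=-1$, and $b_t=1$. Play proceeds in cycles of six phases.

| Phase | Length | Departure from the default |
|---|---|---|
| Commitment | $K$ | He privately draws a fair sign $k$ and sends $m_t=kx_t$. |
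| Challenge | $1$ | She plays a fair sign $r$. |
| Waiting | $D$ | None. |
| Payment | $D$ | He plays $a_t=kr$. |
| Return | $D$ | She plays $b_t=m_ey_e$, where $e$ is the last payment period. |
| Rest | $10D$ | None. |

*Beliefs.* Her belief is correct. His differs from the truth in two respects. First, if he ever changes $a_t$ within a payment phase, he expects $b=-1$ forever after. Second, if he holds it at a value $a$, he expects her to play throughout the return phase a single sign drawn with mean
$$\rho+\frac{ar\hat k-\gamma}4\in[-\tfrac12,1],\qquad\text{where }\hat k=\operatorname{sign}\sum_{\text{commitment}}m_ty_t .$$

On the path, $ar\hat k=\operatorname{sign}\sum x_ty_t$. These variables have mean $\gamma$, are independent across cycles, and are independent of all the $x$'s, $k$'s, and $r$'s. So he expects the returns to be independent signs of mean $\rho$, independent of everything else he sees. The true returns $x_ey_e$ have this law. His forecasts are exact.

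*Optimality.* If he keeps payments constant within phases, her expected action in every future period is at least $-1/2$. Changing $a_t$ within a payment phase therefore loses at least $\lambda/2\ge1/4$ and saves at most $1/16$. We may exclude such changes. The cycles then pose separate problems, and $a=-1$ is optimal outside the payment phase.

Given his signals and messages, the signs $m_ty_t$ of the commitment phase are independent with means $\pm\rho$. Majority is monotone, so $\hat k$ has a conditional mean $\gamma'\in[-\gamma,\gamma]$. This mean is fixed before $r$ is drawn. The part of his payoff that he controls in the cycle is a positive multiple of
$$a\big(\beta r\gamma'/4-1/32\big).$$
Maximizing over $a$ and averaging over $r$ gives $\max\{\beta|\gamma'|/4,\ 1/32\}\le\beta\gamma/4$. His strategy has $\gamma'=k\gamma$ and $a=kr$, and it attains $\beta\gamma/4$. So we have a learning profile.

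*No history in a waiting phase is $(\varepsilon,L)$-Nash.* Let $h$ be a history of positive probability whose next period is a waiting period. Take $\varepsilon\le4^{-13}$, so that $L\ge13D$ and the horizon covers the rest of the cycle. Let $g$ be any profile of $\Gamma^h$ that meets the closeness requirement. We exhibit a profitable deviation.

Let $G$ be the event that, for the rest of the cycle, $a_t$ is constant during payment, $b_t=m_ey_e$ during return, and all other actions are the defaults. Each of these conditions can be checked by one of the two players, so $P_g(G^c)\le2\varepsilon$.

The history $h$ reveals all earlier keys, and hence every past $x_t$ outside the current commitment phase. Player 1's inherited information is therefore just the fair sign $k$. All of player 2's information about $k$ is contained in the $K$ signs $m_ty_t$. Their law $\nu_k$ is that of independent signs of mean $k\rho$.

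Let $V$ consist of $k$ and all the randomization used by $g_1$. Let $V'$ be an independent copy, which he can generate himself. His *twin* strategy runs $g_1$ on $V'$. Its only effect is to replace the joint law of the key in use and her information by the product of their marginals. By convexity and symmetry, the second moment of this likelihood ratio is at most
$$\sum\frac{\nu_{-1}^2}{\nu_{1}}=\Big(1+\frac{4\rho^2}{1-\rho^2}\Big)^K\le e^{27}.$$
By Cauchy–Schwarz, $G$ fails under the twin with probability at most $\sqrt{2e^{27}\varepsilon}$.

The deviation is as follows. He starts with $V$. In the first payment period he switches permanently to $V'$ if three conditions hold: $V'$ would have made the same moves so far, $V$ calls for $a=1$, and $V'$ calls for $a=-1$. With the same signals and the same randomization by player 2, the resulting path is always either the original path or the twin's path. So $G$ fails under the deviation with probability at most $2\varepsilon+\sqrt{2e^{27}\varepsilon}$.

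We next bound the probability of a switch. Let $X$ be his new signals up to and including the first payment period. Let $p_\pm(X)$ be the probability over $V$ that, facing $b=1$ throughout the waiting phase, he makes the default moves and then plays $a=\pm1$. Under $g$, the probability of $X$ together with default waiting play and $a=\pm1$ is at most $P(X)p_\pm(X)$. Its true probability is $P(X)/2$. Closeness gives
$$E(\tfrac12-p_+)^++E(\tfrac12-p_-)^+\le\varepsilon,\qquad\text{and so}\qquad E[p_+p_-]\ge\tfrac14-\tfrac\varepsilon2 .$$
She departs from $b=1$ while waiting with probability at most $\varepsilon$. Hence he switches with probability at least $1/4-2\varepsilon$.

On $G$, his payoff from the current cycle is a constant, plus a multiple of $x_ey_e$, minus $Wa/32$. Here $W\ge\beta(1-\beta)\ge1/8$ is the discounted weight of the payment phase. The deviation does not affect $x_ey_e$, and it lowers the mean of $a$ by at least $1/2-4\varepsilon$. Later cycles have weight at most $\beta^{12}\le2^{-12}$, and the range of $u_1$ is less than 3. His gain is thus at least
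$$2^{-9}-3\cdot2^{-12}-O(\sqrt\varepsilon)\ge2^{-10}-O(\sqrt\varepsilon),$$
with absolute constants. For $\varepsilon$ at most an absolute $\varepsilon_0$, this exceeds $3\varepsilon$. So $g$ is not an ε-equilibrium, even after payoffs are rescaled to $[0,1]$.

Finally, the waiting periods have frequency
$$\frac D{K+1+13D}\ge\frac D{6\rho^{-2}+13D}\ge\frac{\min\{1,\rho^2D\}}{19}\ge\frac1{38}\min\Big\{1,\frac I{1-\lambda}\Big\}.$$
*Q.E.D.*

### 7.3. *Three Players*

With two opponents, a player can fear a secret that they hold in reserve. It is never used on the path, so it is never used up.

PROOF OF THEOREM 4: Players 2 and 3 see $x_t$ and $y_t$, choose signs $b_2$ and $b_3$, and have payoff zero. Player 1 chooses a sign $d$ and whether to pay a fee of $1/200$. In addition to any fee, he loses 1 when $b_2=b_3\ne d$. Let $K$ and $\gamma>1/2$ be as in Section 7.2.

In truth, players 2 and 3 toss independent fair coins, and their beliefs are correct. Player 1 plays $d=1$ and pays in every period from $K$ on.

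He believes that each opponent, independently with probability $1/2$, is *scheming*. Call the period after the first missed fee from $K$ on the *reprisal period*.

- A scheming player 2 draws a fair sign $k$, plays $kx_t$ for $t<K$, and plays $k$ in the reprisal period.
- A scheming player 3 plays $\operatorname{sign}\sum_{t<K}b_{2,t}y_t$ in the reprisal period.

In all other cases they toss coins.

Under all four hypotheses, he sees only independent fair signs before the reprisal. In the reprisal period he therefore expects two fair signs with correlation $\gamma/4$. For either $d$, this raises his expected loss by $\gamma/16>1/32$. So missing a fee costs more than $1/64$ in discounted sum, and it saves at most $1/100$. We have a learning profile with a grain of truth. His true continuation payoff from period $K$ on is $-1/4-1/200$.

Now fix $h$ of length at least $K$, and any strategies of players 2 and 3 in $\Gamma^h$. True play ignores the signals, so past and future signals are still i.i.d. $\rho$-pairs.

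Suppose for a moment that all the $x$'s were independent of all the $y$'s. The two strategies would then reduce to independent public ones, as in Section 5. If they play 1 with probabilities $p$ and $p'$, player 1 can hold his expected loss to
$$\min\{pp',(1-p)(1-p')\}\le1/4 .$$
Fix a pure strategy that does this in every period and never pays.

Under that strategy, each of the $4^{12}$ sequences of opponents' actions over twelve periods has probability $E[\phi\psi]$. Here $\phi$ is a function of the $x$'s and $\psi$ is a function of the $y$'s, both with values in $[0,1]$. Expanding them in products of signs gives $|\operatorname{Cov}(\phi,\psi)|\le\rho$, a case of the bound of Witsenhausen (1975). So restoring the correlation moves the twelve-period law by at most $4^{12}\rho\le2^{-12}$. He earns at least $-1/4-2\cdot2^{-12}$.

Since $L\ge12$, any profile that meets the closeness requirement gives him at most
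$$-1/4-1/200+1.005\,(10^{-3}+2^{-12}).$$
He gains more than $0.003$ by deviating. Hence no history of length at least $K$ is $(10^{-3},L)$-Nash. *Q.E.D.*

## 8. REMARKS

### 8.1. *What Is Being Compared*

Definition 2 asks an equilibrium to reproduce each player's observations, including the relation between his signals and his actions. The proofs of Theorems 1 and 3 use this. Their opponents are indifferent and could carry out the imagined audit in equilibrium, but only by using their signals differently. In Section 2 and in Theorem 4, the failure already appears in payoffs.

### 8.2. *Chains with Zeros*

Positivity cannot simply be removed from Theorem 1. If all coordinates always coincide, the state is in effect public and Proposition 1 applies. We have not characterized chains with zero transition probabilities, or chains controlled by actions.

### 8.3. *Constants and Horizons*

We have not tried to optimize $\varepsilon_0$ or $C(n,\varepsilon)$. Theorem 2 concerns i.i.d. states and the payoff-relevant horizon. Its proof discards the players' private histories, which is not harmless when states persist or when the whole infinite future must be matched. Whether a similar bound holds in those cases remains open.
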